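# Sharp minimax conditional hazard estimation up to the end of follow-up under regularly varying censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional hazard rate of a right censored lifetime over the entire follow-up period, at whose end the probability of being at risk may vanish. There is a fixed number of continuous covariates. The censoring distribution has a regularly varying tail of index $\kappa\ge0$ that is common to all covariate values, and the remaining nuisance factor is continuous and positive. The hazard belongs to a shrinking anisotropic Sobolev class of integer smoothness.

If the hazard depends on at least one covariate, we find the minimax mean integrated squared error (MISE), with its exact constant, for every $\kappa$. For $\kappa\le1$ it is Pinsker's bound with a truncated coefficient of difficulty. For $\kappa>1$ the rate is slower, the risk comes from a boundary layer, and a new variational constant appears. A single estimator attains the bound without knowing the smoothness, the active covariates, $\kappa$ or the nuisance functions. If the hazard depends on no covariate, the same estimator is sharp for $\kappa<1$, while for power tails with $\kappa\ge1$ sharp adaptation is impossible.

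**Keywords:** Adaptation; boundary layer; coefficient of difficulty; dimension reduction; right tail; sharp minimax

## 1. Introduction

Consider a study that follows $n$ subjects. Each has a vector $X\in[0,1]^\tau$ of continuous covariates with density $f^X$, a lifetime $T$, and a censoring time $C$. We observe independent copies of $(X,V,\Delta):=(X,\min(T,C),I(T\le C))$ and wish to estimate the conditional hazard rate
$$h(t|x):=f^{T|X}(t|x)/S^{T|X}(t|x).$$
Time is scaled so that follow-up ends at $t=1$, that is, $C\le1$. The criterion is the MISE $\mathbb E\|\check h-h\|^2$ over $R:=[0,1]\times[0,1]^\tau$.

Efromovich (2024) found the sharp minimax MISE for one covariate, on a rectangle where the natural nuisance function
$$p(t,x):=f^X(x)\,\mathbb P(C\ge t|X=x)\,S^{T|X}(t|x)\tag{1.1}$$
is bounded away from zero. The answer is governed by the coefficient of difficulty $\int h/p$. For several covariates he obtained optimal rates, including dimension reduction, under a smoothness condition on $p$ that becomes stronger as $\tau$ grows. He also pointed to the curse of the right tail: the coefficient of difficulty grows as the rectangle is extended.

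In a trial with staggered entry, $p$ tends to zero at the end of follow-up. Already for uniform recruitment, $\int_R h/p=\infty$. The formula for the risk is then void, and the inversely weighted Fourier estimates behind it have infinite variance. This paper determines what replaces them.

Let us review the related results. Sharp constants go back to Pinsker (1980). They were obtained for Sobolev classes without boundary conditions by Nussbaum (1985), for heteroscedastic regression by Efromovich and Pinsker (1996), and for unconditional hazards by Efromovich (2016). Comte, Gaïffas and Guilloux (2011) give adaptive rates for conditional intensities when the at-risk function is bounded below. Müller and Wang (1994) address the variance in the tail by varying kernels and bandwidths.

Vanishing information has been studied mostly in regression. Gaïffas (2005) found pointwise rates under a degenerate design. The closest result is due to Antoniadis, Pensky and Sapatinas (2014). For univariate regression with a known design density that has a polynomial zero, they found an elbow in the $L_2$ rate and attained that rate adaptively up to a logarithmic factor. Our rate exponent in the case of no active covariate is theirs.

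Matrix-valued minimax filters appear in Läuter (1975). Pathak, Wainwright and Xiao (2024) characterize minimax risks over ellipsoids, up to constant factors, by a trace functional related to our (2.5). Matsuda (2024) proves a Pinsker theorem for vector-valued sequences with homoscedastic noise. We know of no published sharp constant, adaptive or not, for the boundary-layer regime treated below.

Our setting has a regularly varying censoring tail of index $\kappa$ common to all $x$, a continuous positive nuisance factor, and local Sobolev classes of integer smoothness. Call a covariate *active* if the hazard is allowed to depend on it. There are three results.

1. If some covariate is active, or if $\kappa\le1$, one formula gives the exact asymptotic minimax MISE on all of $R$. Its constant is Pinsker's for $\kappa\le1$ and is new for $\kappa>1$.
2. If some covariate is active, or if $\kappa<1$, one data-driven estimator attains this MISE. It works for any fixed $\tau$, needs no derivatives of $p$, and reduces dimension with the efficient constant.
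3. If no covariate is active and the tail is a power with $\kappa\ge1$, sharp adaptation to smoothness fails. The price is a factor greater than $2.3$ for $\kappa=1$, and a power of $\ln n$ for $\kappa>1$.

Section 2 describes the minimax risk, and Section 3 presents the estimator and the limits of adaptation. Proofs are in Section 4, examples in Section 5, and open problems in Section 6.

Throughout, $q:=\lceil24\ln n\rceil$, $s:=\lceil\ln\ln n\rceil$, and $n$ is large. Norms are $L_2$ norms, $I(\cdot)$ is the indicator, and $\mathbf I$ is the identity matrix. The letter $w$ denotes generic positive constants, which may depend on the function class and the nuisance functions. We often use the remaining time $u:=1-t$ in place of $t$.

## 2. Minimax risk over the whole follow-up period

We introduce in turn the assumptions, the local function class, and the two ingredients of the answer. These are a truncated coefficient of difficulty and a constant $\Lambda$.

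**Assumption 1.** *Given $X$, the variables $T$ and $C$ are independent.*

**Assumption 2.** *For $0\le t<1$,*
$$f^X(x)\,\mathbb P(C\ge t|X=x)=G(1-t)\,\ell(t,x).$$
*Here $\ell$ is continuous and positive on $R$. The function $G$ is positive, continuous and nondecreasing on $(0,1]$, and for some $\kappa\ge0$ it satisfies $G(\delta y)/G(\delta)\to y^\kappa$ as $\delta\to0$ for each $y>0$.*

The case $G\equiv1$ is the classical one in which $p$ is bounded below.

Let $J\subset\{1,\dots,\tau\}$ be the set of active covariates and $k:=|J|$. Let $\alpha_0$ and $\alpha_j$, $j\in J$, be positive integers. For a function $g$ of $(t,x_J)$, define its energy
$$\mathcal E(g):=\|\partial_t^{\alpha_0}g\|^2+\sum_{j\in J}\|\partial_{x_j}^{\alpha_j}g\|^2 .$$
Derivatives are weak, and no boundary conditions are imposed. Fix $Q>0$ and a positive continuous anchor $h_0(t|x_J)$ with $\mathcal E(h_0)<\infty$. The local class is
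$$\mathcal F_n:=\{h_0+g:\ g=g(t,x_J),\ \mathcal E(g)\le Q,\ \sup|g|\le1/q\}.\tag{2.1}$$

Write $p_0$ for (1.1) under $h_0$. A subscript $J$ means that the inactive covariates have been integrated out. The local noise level and the *truncated coefficient of difficulty* are
$$\sigma^2:=\frac{h_0}{p_{0J}}=:\frac{v(u,x_J)}{G(u)},\qquad d(\delta):=\int_{\{u\ge\delta\}}\sigma^2 .\tag{2.2}$$
The function $v$ is continuous and positive. Set
$$\bar v:=\int v(0,x_J)\,dx_J,\qquad \beta:=\sum_{j\in J}\frac{\alpha_0}{\alpha_j},\qquad a(\xi):=\sum_{j\in J}\xi_j^{2\alpha_j},\quad \xi\in\mathbb R^J .$$

For $\kappa\le1$, let $\Lambda$ be Pinsker's integral
$$\Lambda_P:=(2\pi)^{-k-1}\int_{\mathbb R^{k+1}}\Big(1-\sqrt{\xi_0^{2\alpha_0}+a(\xi)}\Big)_+^2\,d\xi_0\,d\xi .\tag{2.3}$$

For $\kappa>1$, consider a finite vector $\phi=(\phi_i)$ of smooth functions with compact support in $[0,\infty)$. They need not vanish at zero. Put $\Gamma_\nu:=\int\phi\phi^\top y^\nu dy$ and $\|g\|_a^2:=\|g^{(\alpha_0)}\|^2+a\|g\|^2$, and define
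$$b(\phi):=\operatorname{tr}\big[\Gamma_0(\mathbf I+\Gamma_\kappa)^{-1}\big],\qquad e_a(\phi):=\sum_i\|\phi_i\|_a^2 .\tag{2.4}$$
If $J\ne\emptyset$, set
$$\psi(a):=\sup_\phi\{b(\phi)-e_a(\phi)\},\qquad \Lambda:=\frac{\kappa-1}{(2\pi)^k}\int_{\mathbb R^J}\psi(a(\xi))\,d\xi .\tag{2.5}$$
Lemma 1 below shows that $0<\Lambda<\infty$. If $\kappa>1$ and $J=\emptyset$, only orders will be claimed, and we set $\Lambda:=1$. Finally,
$$\mathcal V_n(\delta):=\frac{d(\delta)}{n\delta^{1+\beta}},\qquad \rho_n:=\min_{0<\delta\le1/2}\big\{Q\delta^{2\alpha_0}+\Lambda\mathcal V_n(\delta)\big\}.\tag{2.6}$$

**Theorem 1 (Oracle's minimax risk).** *Let Assumptions 1 and 2 hold. If $J\neq\emptyset$ or $\kappa\le1$, then*
$$\inf_{\check h}\sup_{h\in\mathcal F_n}\mathbb E\|\check h-h\|^2=(1+o(1))\,\rho_n .\tag{2.7}$$
*The infimum is over all oracle-estimators, which may use the class, the anchor, $f^X$ and the conditional law of $C$. If $J=\emptyset$ and $\kappa>1$, the left side of (2.7) is of order $\rho_n$.*

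**Corollary 1 (Power tails).** *Let $G(u)=u^\kappa$ and $m:=\beta+\max(1,\kappa)$. Then*
$$\rho_n\sim(2\alpha_0+m)\Big(\frac Qm\Big)^{\frac m{2\alpha_0+m}}\Big(\frac{\Lambda D_n}{2\alpha_0n}\Big)^{\frac{2\alpha_0}{2\alpha_0+m}},\qquad
D_n:=\begin{cases}d(0),&\kappa<1,\\[2pt] \bar v\ln n/(2\alpha_0+m),&\kappa=1,\\[2pt] \bar v/(\kappa-1),&\kappa>1.\end{cases}$$

Let us comment on these results. For $G\equiv1$ and $k=\tau=1$, Corollary 1 gives the rate and constant of Efromovich (2024), whose class is defined through cosine coefficients rather than derivatives. For $\kappa\ge1$, the leading term depends on $\sigma^2$ only through its behavior at the end of follow-up.

For $\kappa>1$, the information $y^\kappa$ varies on the same scale as the least favorable functions. The information and the Sobolev form then have no common eigenbasis. This is why the scalar expression in (2.3) is replaced by the matrix problem (2.5).

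Finally, (2.2) involves $p_{0J}$ and not $p_0$. By Jensen's inequality, integrating out the inactive covariates can only decrease the coefficient of difficulty.

## 3. Data-driven estimation and its limits

The estimator has three parts: a list of linear filters, a rule for applying a filter to censored data, and a rule for choosing among the results.

**Bases.** For an interval $U$ and an integer $\alpha\ge1$, the spectral theorem gives an orthonormal basis of smooth functions $e_0,e_1,\dots$ and numbers $0=\mu_0\le\mu_1\le\cdots$ such that
$$\|g^{(\alpha)}\|^2=\sum_i\mu_i\langle g,e_i\rangle^2$$
on the whole Sobolev space of $U$. On a box we use tensor products $e_{\mathbf i}$, with order $\alpha_j$ along the $j$th axis. We write $\mu_{\mathbf i}$ for the sum of the corresponding eigenvalues. The energy on the box is then $\sum\mu_{\mathbf i}\langle g,e_{\mathbf i}\rangle^2$.

We also need a polynomial filter $\Pi_\epsilon$. Cut the half-line into intervals $U$ of length $\epsilon$. On each of them, fit a polynomial of degree less than $\alpha_0$ by least squares on the half farther from zero, and use that polynomial on all of $U$. This filter reproduces such polynomials, so Poincaré's inequality and scaling give
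$$\int_U(g-\Pi_\epsilon g)^2\le c_0\,\epsilon^{2\alpha_0}\int_U(g^{(\alpha_0)})^2,\qquad c_0=c_0(\alpha_0).\tag{3.1}$$
Let $c_1$ be the smallest positive integer with $c_0c_1^{-2\alpha_0}\le1/2$.

**Filters.** A label is $\gamma=(J,\vec\alpha,M,r,\kappa',\delta)$. Here $J$ is any set of covariates, and the other entries range over:

- integers $1\le\alpha_j\le s$, $\ 2\le M\le s$ and $2c_1\le r\le s$;
- $\kappa'\in\{1+1/s,1+2/s,\dots,s\}$;
- $\delta\in\{M^{-2}(1-1/M)^l:\ l=0,1,\dots\}$ with $\delta\ge1/n$.

There are at most $n^{1/4}$ labels. Put $\lambda:=\delta^{2\alpha_0}$ and $A:=M^2$.

Cut $[0,1]^J$ into cubes of side $1/M$. Cut the range of $u$ into the *layer* $[0,A\delta]$ and the intervals $[(1-1/M)^{l+1},(1-1/M)^l]$ above it. The filter $K=K_\gamma$ acts separately on each resulting box.

On a box outside the layer, $K$ multiplies the coefficient of $e_{\mathbf i}$ by $\varpi(\lambda\mu_{\mathbf i})$. Here $\varpi(a):=1$ for $a\le1/M$, and $\varpi(a):=(1-\sqrt a)_+$ otherwise.

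On a box in the layer, expand in $x_J$ only. The coefficient of $e_{\mathbf i}(x_J)$ is a function of $y=u/\delta\in(0,A)$. To it we apply the operator $K_a$ with $a=\lambda\mu_{\mathbf i}$, defined as follows. For $a\ge1$ let $K_a:=0$, and for $a<1/M$ let $K_a:=\Pi_{1/c_1}$. For $1/M\le a<1$, take the basis of order $\alpha_0$ on $(0,A)$ and put
$$\Phi:=(e_0,\dots,e_{r-1})^\top,\qquad \Gamma:=\int_0^A\Phi\Phi^\top y^{\kappa'}dy,\qquad \mathbf D:=\operatorname{diag}(\mu_i+a).$$
Let $\Sigma\succeq0$ maximize
$$F(\Sigma):=\operatorname{tr}W-\operatorname{tr}(\mathbf D\Sigma),\qquad W:=(\mathbf I+\Sigma\Gamma)^{-1}\Sigma .\tag{3.2}$$
A maximizer exists because $0\preceq W\preceq\Gamma^{-1}$ and $\mathbf D\succ0$. Then $K_a$ is the truncated Wiener filter with kernel
$$K_a(y,y'):=I(\min(y,y')\ge1/r)\;\Phi(y)^\top W\,\Phi(y')\,y'^{\kappa'} .\tag{3.3}$$

Two properties of $K$ will matter. It ignores its input on $u<\delta/r$. On that set, its output is a polynomial in $u$ of degree less than $\alpha_0$.

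**Candidates.** Set aside two subsamples of size $\lfloor n/s\rfloor$. From the first, let $\hat p(t,x)$ be $s^\tau$ times the fraction of observations with $V_l\ge t$ and with $X_l$ in the grid cube of side $1/s$ that contains $x$. Put $\hat G(u):=\min_x\hat p(1-u,x)$. Call a label *admissible* if $\hat G(\delta/s^4)\ge q^2/n$, and in that case set
$$\operatorname{pen}(\gamma):=\frac{s^4q}{n\hat G(\delta/s^4)} .$$

For functions $\varphi$ and $\tilde h$ on $R$, define the residual of the $l$th observation by
$$\mathsf R_l(\varphi;\tilde h):=\Delta_l\varphi(V_l,X_l)-\int_0^{V_l}\varphi(t,X_l)\,\tilde h(t|X_l)\,dt .$$

Given an admissible label, take disjoint batches from the remaining $n'$ observations, of sizes
$$m_j:=\lfloor n'(1-1/M)M^{-j}\rfloor,\qquad 0\le j\le j_*:=\Big\lfloor\frac{\ln(1/\delta)}{2\ln M}\Big\rfloor .$$
Start from $\tilde h_{j_*+1}:=0$. For $j=j_*,\dots,0$ compute
$$\tilde h_j(z):=(K\tilde h_{j+1})(z)+\frac1{m_j}\sum_{l\in\text{batch }j}\mathsf R_l\big(K(z,\cdot)/\hat p_J;\ \tilde h_{j+1}\big).\tag{3.4}$$
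The candidate is $\tilde h_\gamma:=\tilde h_0$. Each step is a one-step correction of the usual kind. Repeating it removes the error of $\hat p$, however slowly $\hat p$ converges.

**Selection.** Consider two admissible labels $\gamma,\gamma'$ with scales $\delta,\delta'$. Let $\bar h$ be $(\tilde h_\gamma+\tilde h_{\gamma'})/2$ clipped to $[0,s]$, and put
$$u_*:=\min(\delta,\delta')/s^4,\qquad \varphi:=(\tilde h_\gamma-\tilde h_{\gamma'})\,I(u\ge u_*)/\hat p .$$
Form $q$ groups of equal, maximal size from the second subsample. Let $\hat m$ be the median of the group means of $\mathsf R_l(\varphi;\bar h)$, and define
$$\hat Z(\gamma,\gamma'):=\langle\tilde h_\gamma-\tilde h_{\gamma'},\ \tilde h_\gamma+\tilde h_{\gamma'}-2\bar h\rangle-2\hat m .$$
Among the admissible labels, choose
$$\hat\gamma\in\arg\min_\gamma\max_{\gamma'}\big\{\hat Z(\gamma,\gamma')+\operatorname{pen}(\gamma)-\operatorname{pen}(\gamma')\big\}.\tag{3.5}$$
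The estimator $\hat h$ is $\tilde h_{\hat\gamma}$ clipped to $[0,s]$. It is zero if no label is admissible.

Selection by pairwise tests follows Birgé (2006), and its median-of-means form follows Lugosi and Mendelson (2020). The additional device here is the cutoff $u_*$, which depends on the pair and keeps the weights $1/\hat p$ under control.

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. For every class (2.1) with $J\ne\emptyset$ or $\kappa<1$,*
$$\sup_{h\in\mathcal F_n}\mathbb E\|\hat h-h\|^2\le(1+o(1))\,\rho_n .$$
*If $J=\emptyset$ and $G(u)=u^\kappa$ with $\kappa\ge1$, the left side is at most $s^w(q/n)^{2\alpha_0/(2\alpha_0+\kappa)}$.*

For power tails, the restriction in the first assertion cannot be removed by any estimator.

**Theorem 3 (Price of adaptation without an active covariate).** *Let Assumptions 1 and 2 hold with $G(u)=u^\kappa$, $\kappa\ge1$, and let $J=\emptyset$. Suppose that an estimator $\check h$ satisfies*
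$$\mathbb E_{h_0}\|\check h-h_0\|^2\le n^{-4\alpha_0/(4\alpha_0+\kappa)+o(1)} .\tag{3.6}$$
*Then*
$$\sup_{h\in\mathcal F_n}\mathbb E\|\check h-h\|^2\ge\begin{cases}\big((4\pi^2/3)^{1/3}+o(1)\big)\rho_n,&\kappa=1,\\[2pt] w^{-1}(q/n)^{2\alpha_0/(2\alpha_0+\kappa)},&\kappa>1.\end{cases}$$

If $h_0$ has $2\alpha_0$ square integrable derivatives, then (3.6) holds for every estimator that is rate-optimal over the class of smoothness $2\alpha_0$ around $h_0$. So no estimator is sharp for both classes. Note that $(4\pi^2/3)^{1/3}>2.3$. For $\kappa>1$, the estimator $\hat h$ matches the lower bound up to a power of $\ln\ln n$.

## 4. Proofs

An informal picture may help in reading the proofs. Smoothing at scale $\delta$ in time goes with scale $\delta^{\alpha_0/\alpha_j}$ in $x_j$. It costs a squared bias of $Q\delta^{2\alpha_0}$ and retains about $\delta^{-1-\beta}$ coefficients per unit volume, each with variance $\sigma^2/n$. For $\kappa>1$, most of the variance lies within a few multiples of $\delta$ from the end of follow-up. An active covariate cuts this layer into about $\delta^{-\beta}$ pieces. The resulting replication lets a nearly Gaussian prior concentrate on the Sobolev ball. It also makes the cost of selection, roughly $q/(nG(\delta))$, negligible.

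### Preliminaries

Under Assumption 1, $\mathsf R(\varphi;h)$ is a counting process martingale integral (Andersen et al., 1993). Its mean and variance formulas, and the Cauchy–Schwarz inequality with $V\le1$, give
$$\begin{gathered}\mathbb E\,\mathsf R(\varphi;\tilde h)=\int\varphi(h-\tilde h)p,\qquad \mathbb E\,\mathsf R(\varphi;h)^2=\int\varphi^2hp,\\ \mathbb E\big[\mathsf R(\varphi;\tilde h)-\mathsf R(\varphi;h)\big]^2\le\int\varphi^2(h-\tilde h)^2p .\end{gathered}\tag{4.1}$$
For functions of $(t,x_J)$, we may replace $p$ by $p_J$. Uniformly over $\mathcal F_n$, the ratios $h/h_0$ and $p/p_0$ tend to one uniformly.

We use the following forms of the uniform convergence theorem, Potter's bound and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5). The convergence in Assumption 2 is locally uniform in $y>0$, and $G(\delta/y)\ge G(\delta)y^{-\kappa-1}/w$ for $y\ge1$. Moreover, as $\delta\to0$,
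$$\begin{aligned}&d(\delta)\sim\frac{\bar v\,\delta}{(\kappa-1)G(\delta)}&&\text{if }\kappa>1,\\ &d\text{ is slowly varying and }\delta/G(\delta)=o(d(\delta))&&\text{if }\kappa\le1.\end{aligned}\tag{4.2}$$

Regular variation, monotonicity and continuity also show that the oscillation of $\ln G$ on $[(1-\epsilon)u,u]$ tends to zero with $\epsilon$, uniformly in $u$. By (4.2), we always have $\delta/G(\delta)\le w\,d(\delta)$ for $\delta\le1/2$. Therefore
$$\mathcal V_n(\delta)\le w\delta^{2\alpha_0}\quad\Longrightarrow\quad\frac1{nG(\delta)\delta^{1+\beta}}\le w\delta^{2\alpha_0-1}\le w\delta .\tag{4.3}$$

Since $d$ is nonincreasing, a minimizer in (2.6) satisfies $\mathcal V_n(\delta)\asymp\delta^{2\alpha_0}\asymp\rho_n$. By (4.2), any $\delta$ with this property equals $n^{-1/(2\alpha_0+m)+o(1)}$, where $m=\beta+\max(1,\kappa)$. For a power tail and such $\delta$, we have $\mathcal V_n(\delta)\sim D_n\delta^{-m}/n$. Minimizing $Q\delta^{2\alpha_0}+\Lambda D_n\delta^{-m}/n$ proves Corollary 1.

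For an integer $A$, let $\psi_A$ be defined like $\psi$, but with arbitrary smooth functions on $[0,A]$ and with integrals over $(0,A)$. Clearly $\psi\le\sup_A\psi_A$.

**Lemma 1.** *Let $\kappa>1$.*

*(i) The functions $\psi$ and $\psi_A$ are nonnegative, nonincreasing, and zero on $[1,\infty)$. They are bounded uniformly in $A$, and locally uniformly in $\kappa$. Also $\psi>0$ on $[0,1)$.*

*(ii) For every $a>0$, $\limsup_{A\to\infty}\psi_A(a)\le\psi(a)$.*

*Proof.* (i) Monotonicity is clear, and $b\le\operatorname{tr}\Gamma_0$ gives the value zero for $a\ge1$. For $a<1$, a small multiple of one function with $\|\phi\|_a<\|\phi\|$ has $b>e_a$.

For boundedness, let $g=\sum\zeta_i\phi_i$ with independent standard normal $\zeta_i$. Observe $g$ on $(0,A)$ in white noise of local variance $y^{-\kappa}$. The posterior covariance of $\zeta$ is $(\mathbf I+\Gamma_\kappa)^{-1}$, so $b(\phi)$ is the Bayes risk.

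On any union of its intervals, $\Pi_\epsilon$ does no better than the posterior mean. On the $l$th interval, $l\ge0$, it has bounded Hilbert–Schmidt norm and uses only $y\ge(l+1/2)\epsilon$. Its integrated variance there is therefore at most $w((l+1/2)\epsilon)^{-\kappa}$. Taking $\epsilon=1/c_1$ and using (3.1), we get
$$b(\phi)\le e_a(\phi)/2+w .\tag{4.4}$$

(ii) It suffices to consider vectors on $[0,A]$ with $b\ge e_a$. For these, $e_a\le w$ by (4.4). Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put $\phi^*:=\chi(\cdot/A)\phi$.

The Sobolev interpolation inequality on unit intervals gives $\|g^{(l)}\|\le w(\|g\|+\|g^{(\alpha_0)}\|)$ for $l\le\alpha_0$. Since $a>0$, Leibniz's rule then yields $e_a(\phi^*)\le e_a(\phi)+O(1/A)$, uniformly in $\phi$.

Multiplication by the cutoff decreases $\Gamma_\kappa$ in the Loewner order. Hence $b(\phi^*)$ is at least $b(\phi)$ minus the Bayes risk of $\phi$ on $(A/2,A)$. Comparison with $\Pi_\epsilon$, for $1/\epsilon$ an even integer, bounds the latter by $w\epsilon^{2\alpha_0}+w\epsilon^{-1}A^{1-\kappa}$. Let $A\to\infty$ and then $\epsilon\to0$. ∎

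### Proof of the lower bound in Theorem 1

As in Efromovich (2024), we spread the prior over small cells according to the local information. We use the van Trees inequality, as Belitser and Levit (1995) did for Pinsker's bound. The first step is to build a prior on one reference cell.

**Lemma 2.** *Fix $0<\epsilon<\Lambda$, and consider one of two cases.*

*(a) If $\kappa\le1$, the reference cell is $(0,L)^{k+1}$, the weight is $1$, and $c_L:=L^{-k-1}$.*

*(b) If $\kappa>1$ and $k\ge1$, the reference cell is $[0,\infty)\times(0,L)^k$, the weight is $y^\kappa$, and $c_L:=(\kappa-1)L^{-k}$.*

*For some $L\ge1$ there is a finite vector $\phi$ of smooth functions with compact support in the cell such that*
$$c_L(b-e)\ge\Lambda-\epsilon,\qquad b:=\operatorname{tr}[\Gamma_0(\mathbf I+\Gamma)^{-1}],\qquad e:=\sum_i\mathcal E(\phi_i).$$
*Here $\Gamma_0$ and $\Gamma$ are the unweighted and weighted Gram matrices of $\phi$.*

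*Proof.* We start with (b). Take $\epsilon'>0$ and a partition $0=a_0<\dots<a_N=1$. Choose vectors $\phi^{(l)}(y)$ with $b(\phi^{(l)})-e_{a_l}(\phi^{(l)})\ge\psi(a_l)-\epsilon'$. Let $\chi\in C_c^\infty((0,1)^k)$ with $0\le\chi\le1$.

For each pair $\pm\xi\in(2\pi/L)\mathbb Z^k$ with $a_{l-1}<a(\xi)\le a_l$, include the functions
$$(2/L^k)^{1/2}\,\phi_i^{(l)}(y)\,\chi(x/L)\cos(\xi\cdot x),\qquad(2/L^k)^{1/2}\,\phi_i^{(l)}(y)\,\chi(x/L)\sin(\xi\cdot x).$$
Without $\chi$, the matrix $\Gamma$ would be block diagonal, and $\chi$ can only decrease it. Using $\cos^2+\sin^2=1$, and Leibniz's rule for the energy, we get
$$b\ge\|\chi\|^2\sum_\xi b(\phi^{(l(\xi))}),\qquad e=\|\chi\|^2\sum_\xi e_{a(\xi)}(\phi^{(l(\xi))})+O(L^{k-1}).$$
Both sums run over all lattice points with $0<a(\xi)\le1$. Since $e_a$ increases in $a$,
$$\liminf_{L\to\infty}\frac{b-e}{L^k}\ge\frac{\|\chi\|^2}{(2\pi)^k}\sum_l(\psi(a_l)-\epsilon')\operatorname{vol}\{a_{l-1}<a(\xi)\le a_l\}.$$
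The function $\psi$ is bounded and monotone. Refining the partition and letting $\epsilon'\to0$ and $\|\chi\|\to1$ proves (b).

In case (a), treat all $k+1$ variables like $x$, and replace each vector $\phi^{(l)}$ by a number $z$. The same argument applies, because $\sup_z\{z^2/(1+z^2)-az^2\}=(1-\sqrt a)_+^2$. ∎

Assume that $J\ne\emptyset$ or $\kappa\le1$, and fix $\epsilon$, $L$ and $\phi$ as in Lemma 2. Note that $e>0$. Define $\delta$ and $\lambda=\delta^{2\alpha_0}$ by
$$c_L\,e\,\mathcal V_n(\delta)=(1-\epsilon)Q\lambda .\tag{4.5}$$
Contract the time axis of the reference cell by $\delta$ and its $j$th axis by $\lambda^{1/(2\alpha_j)}$. The Jacobian is $\delta^{1+\beta}$. Now place disjoint translates $c$ of the contracted cell as follows.

In case (a), they fill $\{u\ge L\delta/\epsilon\}$ except for margins of one cell, and $\sigma_c^2:=\inf_c\sigma^2$.

In case (b), they form one row along $u=0$ that fills $[0,1]^J$ except for such margins. Here $\sigma_c^2:=v(0,x_c)/G(\delta)$ for some point $x_c$ of the cell.

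Put $S_n:=n^{-1}\sum_c\sigma_c^2$. By (4.2) and the bound on the oscillation of $\ln G$,
$$(1-\eta_\epsilon-o(1))\,c_L\mathcal V_n(\delta)\le S_n\le(1+o(1))\,c_L\mathcal V_n(\delta),\tag{4.6}$$
where $\eta_\epsilon\to0$ as $\epsilon\to0$.

Let $\phi_c$ be the copy of $\phi$ on $c$, multiplied by $(\sigma_c^2/(n\delta^{1+\beta}))^{1/2}$. Set
$$h_\zeta:=h_0+\sum_c\zeta_c^\top\phi_c .$$
The coordinates of $\zeta$ are independent with a common symmetric, smooth, compactly supported density. We choose it with variance at most $1$ and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density has these properties.

*The prior concentrates on $\mathcal F_n$.* We have $\max_c\sigma_c^2\le w/G(\delta)$. Hence (4.3) gives $\sup|h_\zeta-h_0|^2\le w\delta$, which is $o(q^{-2})$.

The energy of $h_\zeta-h_0$ is a sum of independent terms, one for each cell, each at most $w\sigma_c^2/(n\lambda)$. By (4.5) and (4.6), its mean is at most $eS_n/\lambda\le(1-\epsilon+o(1))Q$. Its variance is at most
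$$w\,\frac{\max_c\sigma_c^2}{\sum_c\sigma_c^2}\le w\,\delta^\beta\,\frac{\delta}{G(\delta)d(\delta)} .$$
This tends to zero if $\beta>0$ or $\kappa\le1$. Thus $\mathbb P(h_\zeta\notin\mathcal F_n)\to0$.

*The Bayes risk.* Relative to $h_0$, one observation has likelihood $(h_\zeta/h_0)^\Delta\exp\{-\int_0^V(h_\zeta-h_0)\}$. The score for $\zeta_c$ is therefore $\mathsf R(\phi_c/h_\zeta;h_\zeta)$. By (4.1) and disjointness of the cells, the Fisher information of the sample is block diagonal, with blocks
$$n\int\phi_c\phi_c^\top\,p_J/h_\zeta\preceq\Gamma+o(1)\mathbf I .$$
This holds uniformly in $c$ and $\zeta$. In case (b) it uses $G(\delta y)/G(\delta)\to y^\kappa$ and dominated convergence.

Projecting an estimator onto the compact convex set $\{h_\zeta\}$ does not increase its loss. So we may assume that the estimator is $h_{\hat\zeta}$, and then its loss is at most $wS_n$.

The matrix van Trees inequality (see Gill and Levit, 1995) states that $\mathbb E(\hat\zeta-\zeta)(\hat\zeta-\zeta)^\top$ dominates the inverse of the sum of the prior information and the mean Fisher information. Since $\int\phi_c\phi_c^\top=(\sigma_c^2/n)\Gamma_0$, the Bayes risk is at least
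$$S_n\operatorname{tr}\big[\Gamma_0\{(1+\epsilon+o(1))\mathbf I+\Gamma\}^{-1}\big]\ge(1-2\epsilon)\,b\,S_n .$$
The event $h_\zeta\notin\mathcal F_n$ contributes only $o(S_n)$. Finally, Lemma 2 and (4.5) give
$$c_Lb\,\mathcal V_n(\delta)\ge(\Lambda-\epsilon)\mathcal V_n(\delta)+(1-\epsilon)Q\delta^{2\alpha_0}\ge\min(1-\epsilon/\Lambda,\,1-\epsilon)\,\rho_n .$$
Combining this with (4.6) and letting $\epsilon\to0$ proves the lower bound in (2.7).

If $J=\emptyset$ and $\kappa>1$, use the construction of case (b) with one cell and one nonzero function. Choose $\delta$ so that $\mathcal V_n(\delta)/\delta^{2\alpha_0}$ is a sufficiently small constant. Then every $h_\zeta$ belongs to $\mathcal F_n$, and the same inequality gives a risk of at least $S_n/w\asymp\rho_n$. ∎

### Risk of one candidate

For an operator $K$ with a kernel, put $N_K(z):=\int K(z',z)^2dz'$. Constants $w_M$ may depend on $M$. We write $\eta_M$ for quantities with $\lim_{M\to\infty}\limsup_{n\to\infty}|\eta_M|=0$.

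From now on, let $\kappa'=2$ if $\kappa\le1$. If $\kappa>1$, let $\kappa'$ be a grid value that tends to $\kappa$ as $n\to\infty$.

**Lemma 3.** *For each $M$ there is $r=r(M)$ such that, for all large $n$, all $a\ge0$ and all $g$ in the Sobolev space of $(0,A)$,*
$$\|g-K_ag\|^2\le(1+1/M)\|g\|_a^2,\qquad \sup N_{K_a}\le w_M .$$
*If $\kappa>1$, then uniformly in $a$,*
$$\int_0^AN_{K_a}(y)\,y^{-\kappa}dy\le(1+o(1))\,\bar\psi_M(a).$$
*Here $\bar\psi_M(a):=\psi_A(a)$ for $a\ge1/M$. For $a<1/M$, $\bar\psi_M(a)$ is a constant that does not depend on $M$ and is at least $\sup_A\psi_A(0)$.*

*Proof.* The case $a\ge1$ is trivial. The case $a<1/M$ follows from (3.1) and the variance bound in the proof of Lemma 1. Let $1/M\le a<1$.

Put $\mathbf B:=(\mathbf I+\Sigma\Gamma)^{-1}=\mathbf I-W\Gamma$. Direct calculation gives
$$dW=\mathbf B\,d\Sigma\,\mathbf B^\top,\qquad W=\mathbf B\Sigma\mathbf B^\top+W\Gamma W .$$
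Perturb the maximizer of (3.2) in positive semidefinite directions, and also rescale it. The first-order conditions are
$$\mathbf B^\top\mathbf B\preceq\mathbf D,\qquad\operatorname{tr}(\mathbf B^\top\mathbf B\Sigma)=\operatorname{tr}(\mathbf D\Sigma).\tag{4.7}$$
Consequently, $\operatorname{tr}(W\Gamma W)=\max F$.

Also, $F(\Sigma)=b(\phi)-e_a(\phi)$ for $\phi=\Sigma^{1/2}\Phi$, computed with index $\kappa'$. Thus $\max F\le w$ by Lemma 1, uniformly in $r$.

Let $K^0$ have the kernel (3.3) without the indicator. The Hilbert–Schmidt bound gives
$$\|K^0g\|^2\le\operatorname{tr}(W\Gamma W)\int g^2y^{\kappa'}dy\le w_M\|g\|^2 .$$
Write $g=g_1+g_2$, where $g_1$ is the projection onto the span of $\Phi$. On this span, $\mathbf I-K^0$ has matrix $\mathbf B$. So (4.7) gives $\|g_1-K^0g_1\|\le\|g\|_a$. Further, $\|g_2\|\le\mu_r^{-1/2}\|g\|_a$.

Since $a\ge1/M$, we have $\sup|g|\le w_M\|g\|_a$. Hence $\|gI(y<1/r)\|\le w_Mr^{-1/2}\|g\|_a$. Altogether,
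$$\begin{aligned}\|g-K_ag\|&\le\|gI(y<1/r)\|+\|g-K^0g\|+\|K^0[gI(y<1/r)]\|\\&\le\big(1+w_M(r^{-1/2}+\mu_r^{-1/2})\big)\|g\|_a ,\end{aligned}$$
with $w_M$ independent of $r$. Since $\mu_r\to\infty$, a large $r$ gives the first claim. With $r$ fixed, $W\preceq\Gamma^{-1}$ gives the second.

For the last claim, note that $y^{-\kappa}\le(1+o(1))y^{-\kappa'}$ on $[1/r,A]$. So the integral is at most $(1+o(1))\max F$. As a function of $\Gamma$, $\max F$ is nonincreasing and homogeneous of degree $-1$. Moreover, $\Gamma$ converges to the positive definite matrix with index $\kappa$. Therefore $\max F\le(1+o(1))\psi_A(a)$, uniformly in $a$. ∎

**Lemma 4.** *Consider an $N$-dimensional box $B$ whose sides satisfy $\lambda^{1/(2\alpha_j)}\le\epsilon|U_j|$, with $\epsilon\le1$. Put $P:=\prod_j\lambda^{-1/(2\alpha_j)}$. If $H\ge0$ is nonincreasing and vanishes on $[1,\infty)$, then*
$$\sum_{\mathbf i}H(\lambda\mu_{\mathbf i})\le|B|P\Big[(2\pi)^{-N}\int_{\mathbb R^N}H\Big(\sum_j\xi_j^{2\alpha_j}\Big)d\xi+w\epsilon H(0)\Big].$$
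*In addition, $\sum_{\lambda\mu_{\mathbf i}\le1}e_{\mathbf i}(z)^2\le wP$ for all $z\in B$.*

*Proof.* The periodic functions form a subspace of codimension $\alpha$ in the Sobolev space of $U$. The min–max principle therefore gives $\mu_i\ge(\pi(i-\alpha)_+/|U|)^{2\alpha}$.

Let $t_j:=\pi\lambda^{1/(2\alpha_j)}/|U_j|$, and assign to $\mathbf i$ the cell $\prod_jt_j(i_j-\alpha_j-1,\,i_j-\alpha_j]$. On this cell, $H(\lambda\mu_{\mathbf i})\le H(\sum_j(\xi_j)_+^{2\alpha_j})$. Integrate over all cells. Outside the positive orthant, the integrand is supported on a set of volume at most $w\epsilon$. This proves the first claim.

In one dimension, apply the inequality $\sup g^2\le w(l^{-1}\|g\|^2+l^{2\alpha-1}\|g^{(\alpha)}\|^2)$, with $l=\lambda^{1/(2\alpha)}\le|U|$, to the span of those $e_i$ with $\lambda\mu_i\le1$. This gives the second claim for $N=1$. Taking products gives it for all $N$. ∎

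**Lemma 5.** *Uniformly over $h\in\mathcal F_n$, the first subsample determines an event $\Omega$ of probability at least $1-n^{-2}$ with the following properties. On $\Omega$, $\hat p/p\to1$ uniformly over $\{G(u)\ge q^{3/2}/n\}$, at a nonrandom rate. On $\Omega$, every admissible label satisfies $G(\delta/s^4)\ge q^{3/2}/n$.*

*Proof.* For a grid cube $B$, the function $\pi(t):=\mathbb P(V\ge t,X\in B)$ is continuous and nonincreasing. In the stated range it is at least $q^{3/2}/(wns^\tau)$. Choose $O(sq)$ points, including the ends of the range, such that consecutive values of $\pi$ have ratio at most $1+1/s$.

At each point, Chernoff's bound shows that the empirical version of $\pi$ has relative error above $1/s$ with probability at most $2\exp\{-q^{3/2}/(ws^{\tau+3})\}$. A union bound over points and cubes, together with monotonicity, gives a uniform relative error $O(1/s)$.

Further, $s^\tau\pi(t)/p(t,x)\to1$ uniformly for $x\in B$. This is because $p_0/G$ is continuous and positive on $R$, and $p/p_0\to1$.

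Finally, if $G(u)<q^{3/2}/n$, then monotonicity of $\hat G$ gives $\hat G(u)\le wq^{3/2}/n<q^2/n$. ∎

**Proposition 1.** *Take the true $J$ and $\vec\alpha$, a fixed $M$, and $r=r(M)$. Let $\delta\le n^{-1/w}$ be a grid value with $\mathcal V_n(\delta)\le w\delta^{2\alpha_0}$. For large $n$, on $\Omega$, the label is admissible and*
$$\operatorname{pen}(\gamma)\le\frac{s^wq}{nG(\delta)},\qquad\mathbb E'\|\tilde h_\gamma-h\|^2\le(1+\eta_M)\big\{Q\delta^{2\alpha_0}+\Lambda\mathcal V_n(\delta)\big\},$$
*uniformly over $\mathcal F_n$. Here $\mathbb E'$ is the expectation given the first subsample. If $J=\emptyset$ and $\kappa>1$, the factor $1+\eta_M$ is replaced by $w_M$.*

*Proof.* By (4.3), $nG(\delta)$ grows at least like a power of $n$. Admissibility and the bound on the penalty then follow from Potter's bound and Lemma 5.

*Bias.* The energy is additive over boxes. Outside the layer we have $(1-\varpi(a))^2\le a$, and inside it we use Lemma 3 after rescaling. Thus
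$$\|g-Kg\|^2\le(1+1/M)\,\lambda\,\mathcal E(g),$$
and the same inequality holds on each box.

For the anchor, fix $u_0>0$. The boxes that meet $\{u\ge u_0\}$ are finite in number and do not depend on $n$ when $n$ is large. Each contributes at most
$$\lambda\sum_{\mu_{\mathbf i}>1/(M\lambda)}\mu_{\mathbf i}\langle h_0,e_{\mathbf i}\rangle^2=o(\lambda).$$
The other boxes contribute at most $2\lambda$ times the energy of $h_0$ on $\{u<u_0\}$. That energy tends to zero with $u_0$. Hence
$$\|h-Kh\|^2\le(1+\eta_M)\,Q\lambda .\tag{4.8}$$

*Variance.* Outside the layer, every box has time side at least $M\delta$, and $\ln\sigma^2$ oscillates on it by $\eta_M$. Lemma 4 with $H=\varpi^2$ shows that these boxes contribute to $\int N_K\sigma^2$ at most
$$(1+\eta_M)\,\Lambda_P\,\delta^{-1-\beta}d(A\delta).\tag{4.9}$$

On a box of the layer,
$$N_K(u,x_J)=\delta^{-1}\sum_{\mathbf i}e_{\mathbf i}(x_J)^2\,N_{K_{\lambda\mu_{\mathbf i}}}(u/\delta).$$
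Also $\sigma^2(\delta y,x_J)\sim v(0,x_J)\,y^{-\kappa}/G(\delta)$, uniformly for $1/r\le y\le A$. By Lemmas 3 and 4, the layer always contributes at most $w_M\delta^{-\beta}/G(\delta)$.

If $\kappa\le1$, this is negligible relative to $\delta^{-1-\beta}d(\delta)$ by (4.2), and (4.9) is the main term.

If $\kappa>1$, then $d(A\delta)\sim A^{1-\kappa}d(\delta)$, so (4.9) is only $\eta_M\delta^{-1-\beta}d(\delta)$. For $J\neq\emptyset$, Lemmas 3 and 4 bound the contribution of the layer more precisely by
$$(1+\eta_M)\,\frac{\bar v\,\delta^{-\beta}}{G(\delta)}\,(2\pi)^{-k}\int\bar\psi_M(a(\xi))\,d\xi .$$
By Lemma 1 and the reverse Fatou lemma, the upper limit of the integral as $M\to\infty$ is at most $\int\psi(a(\xi))\,d\xi$. Using (4.2), we obtain in both regimes
$$n^{-1}\int N_K\sigma^2\le(1+\eta_M)\,\Lambda\mathcal V_n(\delta).\tag{4.10}$$
In the exceptional case $J=\emptyset$, $\kappa>1$, the same bound holds with the factor $w_M$.

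Lemmas 3 and 4 also give $\|K\|\le w_M$ and $\sup N_K\le w_M\delta^{-1-\beta}$. On the support of $N_K$, we have $p_J\ge G(\delta)/w_M$. Since $M^{j_*}\le\delta^{-1/2}$, relation (4.3) yields
$$\sup N_K/(m_jp_J)\le w_M\delta^{1/2},\qquad 0\le j\le j_* .\tag{4.11}$$

*Recursion.* Put $\varphi_z:=K(z,\cdot)/\hat p_J$. By (3.4) and (4.1), the error $\tilde h_j-h$ is the sum of three terms:

1. $Kh-h$ plus the batch average of $\mathsf R_l(\varphi_z;h)$;
2. $K[(h-\tilde h_{j+1})(p_J/\hat p_J-1)]$;
3. the conditionally centered batch average of $\mathsf R_l(\varphi_z;\tilde h_{j+1})-\mathsf R_l(\varphi_z;h)$.

The first term has mean squared norm $\|Kh-h\|^2+(1+o(1))\,m_j^{-1}\int N_K\sigma^2$. The second has norm $o(1)\|h-\tilde h_{j+1}\|$, by Lemma 5. The third has conditional mean squared norm at most $w_M\delta^{1/2}\|h-\tilde h_{j+1}\|^2$, by (4.1) and (4.11).

Put $x_j:=(\mathbb E'\|\tilde h_j-h\|^2)^{1/2}$, and let $Y^2$ denote the bound claimed in the proposition. By (4.8), (4.10) and Minkowski's inequality,
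$$x_j\le M^{j/2}Y+\varepsilon_nx_{j+1},\qquad\varepsilon_n\to0 .$$
Therefore
$$x_0\le\frac{Y}{1-\varepsilon_n\sqrt M}+\varepsilon_n^{j_*+1}\|h\| .$$
The last term is at most $w\,\delta^{\ln(1/\varepsilon_n)/(2\ln M)}=o(\delta^{\alpha_0})$. ∎

### Proof of the upper bound in Theorem 1

Take the smallest grid value $\delta$ that is not below a minimizer in (2.6). The expression in (2.6) is then at most $(1+\eta_M)\rho_n$.

Use the candidate of Proposition 1 clipped to $[0,s]$, or zero if its label is not admissible. For large $n$, clipping does not increase the loss. The complement of $\Omega$ contributes at most $s^2n^{-2}=o(\rho_n)$. Letting $M\to\infty$ gives (2.7). In the exceptional case, a fixed $M$ gives the order. ∎

### Proof of Theorem 2

Condition on everything except the second subsample, and work on $\Omega$. Put
$$\mathcal L_\gamma:=\|\tilde h_\gamma-h\|^2,\qquad\mathcal L_\gamma^+:=\mathcal L_\gamma+\operatorname{pen}(\gamma).$$
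Fix an admissible pair and let $f:=\tilde h_\gamma-\tilde h_{\gamma'}$. Then
$$\mathcal L_\gamma-\mathcal L_{\gamma'}=\langle f,\ \tilde h_\gamma+\tilde h_{\gamma'}-2\bar h\rangle-2\langle f,h-\bar h\rangle .$$
Since $0\le h\le s$, we also have $\|f\|\,\|h-\bar h\|\le\mathcal L_\gamma+\mathcal L_{\gamma'}$.

For $0<u<s^3u_*$ and each $x$, the function $f$ is a polynomial in $u$ of degree less than $s$. The Legendre expansion shows that such a polynomial $P$ satisfies $\sup_UP^2\le s^2|U|^{-1}\int_UP^2$ on any interval $U$. Hence
$$\|fI(u<u_*)\|^2\le\|f\|^2/s .$$
By (4.1) and Lemma 5,
$$\big|\mathbb E\,\mathsf R(\varphi;\bar h)-\langle f,h-\bar h\rangle\big|\le(o(1)+s^{-1/2})(\mathcal L_\gamma+\mathcal L_{\gamma'}).\tag{4.12}$$
No assumption on the quality of either candidate is needed for this bound.

Again by (4.1), the variance of $\mathsf R(\varphi;\bar h)$ is at most $ws^2\|f\|^2/\hat G(u_*)$. Each group has at least $n/(2sq)$ observations. By Chebyshev's inequality, a group mean deviates from its expectation by more than twice its standard deviation with probability at most $1/4$. Hoeffding's inequality then shows that, with probability at least $1-e^{-q/8}\ge1-n^{-3}$,
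$$\big|\hat m-\mathbb E\,\mathsf R(\varphi;\bar h)\big|\le w\|f\|\Big(\frac{s^3q}{n\hat G(u_*)}\Big)^{1/2}\le ws^{-1/2}(\mathcal L_\gamma^++\mathcal L_{\gamma'}^+).\tag{4.13}$$

There are at most $n^{1/2}$ pairs. So, outside an event of probability $n^{-2}$, relations (4.12) and (4.13) give for all of them
$$\big|\hat Z(\gamma,\gamma')+\operatorname{pen}(\gamma)-\operatorname{pen}(\gamma')-(\mathcal L_\gamma^+-\mathcal L_{\gamma'}^+)\big|\le\varepsilon_n(\mathcal L_\gamma^++\mathcal L_{\gamma'}^+),$$
with a nonrandom $\varepsilon_n\to0$.

Let $\gamma^*$ minimize $\mathcal L_\gamma^+$. The maximum in (3.5) is at most $2\varepsilon_n\mathcal L_{\gamma^*}^+$ at $\gamma^*$. At $\hat\gamma$ it is at least $(1-\varepsilon_n)\mathcal L_{\hat\gamma}^+-(1+\varepsilon_n)\mathcal L_{\gamma^*}^+$. We obtain the oracle inequality
$$\|\hat h-h\|^2\le\frac{1+3\varepsilon_n}{1-\varepsilon_n}\,\min_\gamma\big\{\|\tilde h_\gamma-h\|^2+\operatorname{pen}(\gamma)\big\}.\tag{4.14}$$
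The excluded events contribute at most $2s^2n^{-2}$ to the MISE.

Now insert into (4.14) the label used in the proof of the upper bound in Theorem 1. For each fixed $M$, it is on the list when $n$ is large. By Proposition 1, its penalty is at most
$$s^wq\,\mathcal V_n(\delta)\,\delta^\beta\,\frac{\delta}{G(\delta)d(\delta)} .$$
If $\beta>0$ or $\kappa<1$, the product of the last two factors is bounded by a positive power of $\delta$. The penalty is then $o(\rho_n)$. Proposition 1 and the limit $M\to\infty$ prove the first assertion.

For the second assertion, take $M=2$ and a grid value $\delta\asymp(q/n)^{1/(2\alpha_0+\kappa)}$. Then $\mathcal V_n(\delta)\le w\delta^{2\alpha_0}$, and the penalty is at most $s^w\delta^{2\alpha_0}$. Apply Proposition 1 and (4.14) again. ∎

### Proof of Theorem 3

We use the two-point argument of Lepski (1990) and Brown and Low (1996). Fix
$$0<c<c_*:=\frac{4\alpha_0}{4\alpha_0+\kappa}-\frac{2\alpha_0}{2\alpha_0+\kappa}.$$
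Put $g:=(2Q\delta^{2\alpha_0-1})^{1/2}e^{-u/\delta}$ and $h_1:=h_0+g$, where $\delta$ solves
$$nQ\,\delta^{2\alpha_0+\kappa}\,\bar v^{-1}\int_0^\infty y^\kappa e^{-2y}dy=c\ln n .$$
Then $h_1\in\mathcal F_n$ for large $n$. Moreover, $\|g\|^2\sim Q\delta^{2\alpha_0}$ and $n\int g^2/\sigma^2\sim2c\ln n$.

The log-likelihood ratio of $h_1$ to $h_0$ is the sum of the variables
$$\Delta_l\ln\{1+(g/h_0)(V_l)\}-\int_0^{V_l}g .$$
By (4.1), under $h_1$ this sum has mean $(c+o(1))\ln n$ and variance $O(\ln n)$.

Fix $\epsilon>0$ and let $E:=\{\|\check h-h_0\|\ge\epsilon\|g\|\}$. By (3.6) and Markov's inequality, $\mathbb P_{h_0}(E)\le n^{-c_*+o(1)}$. Hence
$$\mathbb P_{h_1}(E)\le o(1)+n^{(c+c_*)/2}\,\mathbb P_{h_0}(E)\to0 .$$
Since $\epsilon$ is arbitrary, the MISE at $h_1$ is at least $(1-o(1))Q\delta^{2\alpha_0}$. This proves the case $\kappa>1$.

Let $\kappa=1$ and write $\alpha:=\alpha_0$. Then $\delta^{2\alpha+1}=4c\bar v\ln n/(nQ)$, and
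$$c_*=\frac{2\alpha}{(4\alpha+1)(2\alpha+1)},\qquad\Lambda_P=\frac{2\alpha^2}{\pi(\alpha+1)(2\alpha+1)} .$$
By Corollary 1, as $c\uparrow c_*$, the limit of $Q\delta^{2\alpha}/\rho_n$ tends to
$$\Big(\frac{8\pi(\alpha+1)}{4\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}(2\alpha+1)^{-\frac1{2\alpha+1}}\ge(2\pi)^{2/3}\,3^{-1/3}.$$
The right side equals $(4\pi^2/3)^{1/3}$. ∎

## 5. Examples

Consider a trial that closes at calendar time $1$. A subject who enters at time $E$ is administratively censored after $1-E$ units of follow-up. Suppose that $E$ is independent of the other variables, and that $f^X$ is continuous and positive. Independent dropout given $X$ is allowed, provided its conditional survival function is continuous and positive on $R$. Then $G(u)=\mathbb P(E\le u)$, so the tail index describes the start of recruitment.

In the three examples there is one active covariate, and $\alpha_0=\alpha_1=2$.

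**Example 1 (Simultaneous entry).** Here $G\equiv1$, and the minimax MISE has the classical order $n^{-2/3}$.

**Example 2 (Uniform recruitment).** Here $\kappa=1$, and the order is $(\ln n/n)^{2/3}$. The estimator $\hat h$ attains the exact constant. If the hazard is instead a function of time alone, Theorem 3 shows that no estimator is sharp for both $\alpha_0=2$ and $\alpha_0=4$ around a smooth anchor.

**Example 3 (Gradual start).** Suppose that centers open one after another, so that the recruitment density initially grows linearly from zero. Then $\kappa=2$, and the order is $n^{-4/7}$. The constant is given by (2.5), and $\hat h$ again attains it. The decisive layer has width of order $n^{-1/7}$. About $n^{5/7}$ subjects are still at risk when it begins, so the loss in rate arises long before the risk set becomes small.

## 6. Conclusion and possible future research

Under a common regularly varying censoring tail, sharp minimax theory for local Sobolev classes extends to the end of follow-up. The coefficient of difficulty has to be truncated at the smoothing scale. When the tail index exceeds one and some covariate is active, Pinsker's constant has to be replaced by that of a boundary-layer problem. For power tails with $\kappa\ge1$, the presence of an active covariate decides whether the statistician can match the oracle.

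Several questions remain open. For $J=\emptyset$ and $\kappa>1$ we obtained only the order of the minimax risk, and the upper and lower bounds for adaptation differ by a power of $\ln\ln n$. We have no closed form for $\psi$. Rapidly varying tails, and endpoints or tail indices that depend on the covariate, are not covered. Finally, the estimator was designed for the asymptotic theory, and its behavior in small samples has not been studied.
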